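\documentclass[12pt,notitlepage,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Calibeating, One Period at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foster and Hart showed that any forecaster can be ``calibeaten'' online: by a
simple deterministic procedure, by a calibrated stochastic one, and by a
continuously calibrated deterministic one. We give simpler proofs of these
results, with the same or better bounds. As a function of the outcome, the
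contribution of one period to the calibeating error is a quadratic with an
evident leading coefficient and evident upper and lower bounds. This alone
proves the basic theorem. Calibration is then added by playing an equilibrium
of a one-period game. No online refinement score or variance update formula is
needed.
\end{abstract}

\tableofcontents

\section{Introduction}

Every morning a forecaster announces a probability of rain. Group together the
days with the same announcement, and call each group a \emph{bin}. The
forecaster's mean squared error, the \emph{Brier} (1950) \emph{score} $\cB$, is
then the sum of two terms. The \emph{refinement score} $\cR$ is the variance
left inside the bins, and the \emph{calibration score} $\cK$ is the penalty
for announcing something other than the bin's frequency of rain. With
hindsight one could correct the announcements and pay only $\cR$. To
\emph{calibeat} the forecaster is to do as well without hindsight.

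The main result of Foster and Hart (2023) is that this can be guaranteed: it
suffices to announce the past frequency of rain in the current bin (their
Theorem 3). They go on to show that the calibeating forecasts can themselves
be calibrated, with only local randomization (Theorem 5), or continuously
calibrated, with no randomization (Theorem 6), and that several forecasters
can be calibeaten at once (Theorem 7).

Their proofs pass through an auxiliary ``online refinement score,'' which is
compared to $\cR$ by a variance update formula (Welford 1962). Foster and Hart
(2026b) and Fichtl, Guzm\'{a}n, and Mehta (2026) extend that method to other
scoring rules. Chen, Huang, Jordan, and Luo (2026) reduce calibeating to
regret minimization in each bin, and so the work moves into the regret bound.
The textbook proof of that bound, by the ``be-the-leader'' lemma and a
stability estimate (Cesa-Bianchi and Lugosi 2006, Chapter 3), loses a constant
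factor. This leads to the

\begin{quote}
\underline{\emph{Question}}\emph{: Can one see directly why the calibeating
error is small?}
\end{quote}

Consider an example. Today's bin has been used on three earlier days, one of
them rainy, and so we announce $1/3$. Define today's \emph{cost} as our squared
error minus the increase in the bin's sum of squared deviations from its mean;
the calibeating error is the average of these costs. Now let today's outcome
$a$ vary over the whole real line. The cost is a parabola in $a$, with leading
coefficient $1/4$, since $a$ is one of four entries. A sum of squared
deviations is a minimum over all possible centers. It therefore cannot fall
when an entry is added, and it rises by at most $(a-1/3)^2$, since the old
center is still available. Our parabola thus lies between $0$ and $(a-1/3)^2$.
This puts its vertex at $(1/3,0)$, and so it is $(a-1/3)^2/4$. In general,

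\begin{quote}
\underline{\emph{Observation}}\emph{: The $n$th visit to a bin costs at most
$1/n$.}
\end{quote}

\noindent Summing the harmonic series completes the proof of the basic theorem
(Sections \ref{s:cost} and \ref{s:simple}).

To be calibrated as well, we split the bins according to our own forecast.
Apart from its small quadratic term the cost is affine in the outcome, and it
never exceeds our squared error. Let an opponent choose the outcome so as to
maximize the affine part, while we try only to be close to that choice. In
equilibrium \emph{the worst outcome is one that we have forecast almost
correctly}, and so no outcome costs much. The error bound and the locality of
the randomization come out together. The same game, with another payoff for
the opponent, gives continuous calibration (Section \ref{s:calibrated}).

\begin{figure}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.4}
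\begin{tabular}{p{2.5cm}||p{7.3cm}|p{4.4cm}}
\textbf{Result} & \textbf{Foster and Hart (2023, 2026a)} & \textbf{Here}\\
\hline\hline
Calibeating & online refinement score; variance update formula; comparison of
online and offline variances, averaged over bins & the vertex of a parabola\\
\hline
\dots with calibration & in addition, the minimax and the almost deterministic
``outgoing'' theorems of their 2021 paper, and an identity that converts them
& the same parabola, and one equilibrium\\
\hline
\dots with continuous calibration & outgoing fixed point theorem; weighted
update formula; a second refinement score, its online version, and its
comparison with the first; a universal binning, expanded by local binnings &
the basic theorem, one potential, and one equilibrium\\
\hline
\end{tabular}
\caption{What the proofs use}\label{fig}
\end{figure}

Several of the ideas are borrowed. Answering the opponent by rounding to a grid
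comes from Hart's minimax proof of calibration (see Hart 2021). Solving one
game per period is the method of Vovk and Shafer (2005) and of the forecast
hedging of Foster and Hart (2021). Its deterministic form is the ``defensive
forecasting'' of Vovk, Takemura, and Shafer (2005), which goes back to Levin
(1976). Our potential for continuous calibration adds the exponential term of
Vovk (2007) to squared test sums like those of Kakade and Foster (2004), to
whom almost deterministic rounding is also due. Tracking a calibeating
forecast by a calibrated one is the plan of Chen et al.\ (2026) and of Hu,
Tian, and Yang (2026). With more elaborate stochastic algorithms, these two
papers improve the rates for simultaneous calibeating and calibration, which
is not our aim.

In summary, we prove Theorems 3--7 of Foster and Hart (2023) in full, by
working with the true one-period cost instead of a proxy for it (see Figure
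\ref{fig}). Their Theorem 3 already had short proofs, and what we save there is
the auxiliary score and the algebra. The saving is larger for their Theorems 5
and 6, where we also get a smaller constant in the first, and the optimal
order $\log t/t$ in place of $o(1)$ in the second. Beyond elementary analysis
we cite only the existence of Nash equilibrium, and the basic theorem does not
use it.

\section{The Setup}\label{s:setup}

We use the model of Foster and Hart (2023). Forecasts lie in a nonempty compact
convex set $C\subset\R^m$ with Euclidean diameter $\gamma$, and outcomes,
called \emph{actions}, lie in $A\subseteq C$. The forecaster to be beaten uses
an arbitrary finite set $B$. In period $t=1,2,\dots$ we are told $b_t\in B$, we
forecast $c_t\in C$, and then we see $a_t\in A$. Boldface letters denote
sequences. A set $D\subseteq C$ is a \emph{$\delta$-grid} if each point of $C$
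is at distance less than $\delta$ from some point of $D$. We write $\Delta(D)$
for the set of probability distributions on $D$.

\subsection{The Three Scores}

Let $\bu$ be any sequence in a set $U$ of bins. Among the periods $s\le t$, let
$n_t(u)$ count those with $u_s=u$, and let $\bar a_t(u)\in C$ be their average
action (any point of $C$ if there are none). The Brier score of $\bc$ and the
refinement score of $\bu$ are
\[
\cB_t^{\bc}:=\frac1t\sum_{s\le t}\nm{a_s-c_s}^2
\qquad\text{and}\qquad
\cR_t^{\bu}:=\frac1t\sum_{s\le t}\nm{a_s-\bar a_t(u_s)}^2 ,
\]
both taken to be $0$ at $t=0$. Deviations from an average sum to zero, and so
every labeling $\phi:U\to\R^m$ of the bins satisfies
\begin{equation}\label{eq:dec}
\sum_{s\le t}\nm{a_s-\phi(u_s)}^2
=t\cR_t^{\bu}+\sum_{u}n_t(u)\nm{\bar a_t(u)-\phi(u)}^2 .
\end{equation}
When $\bu=\bc$ and $\phi$ is the identity, the last sum divided by $t$ is by
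definition the calibration score $\cK_t^{\bc}$, and (\ref{eq:dec}) is the
classic decomposition $\cB_t^{\bc}=\cR_t^{\bc}+\cK_t^{\bc}$ (Sanders 1963,
Murphy 1972). By (\ref{eq:dec}),
\begin{equation}\label{eq:min}
t\cR_t^{\bu}=\min_{\phi}\sum_{s\le t}\nm{a_s-\phi(u_s)}^2,
\quad\text{attained at }\phi=\bar a_t .
\end{equation}
In particular, splitting bins cannot raise $\cR$, since it only makes more
labelings available.

\subsection{Procedures}

A \emph{$\bb$-based procedure} draws $c_t$ from a distribution determined by
the past and by $b_t$. It is \emph{deterministic} if each such distribution is
a point mass, and \emph{$\delta$-almost deterministic} if each is supported in
a ball of radius $\delta$. It is \emph{$(\varepsilon,B)$-calibeating},
respectively \emph{$\varepsilon$-calibrated}, if
\[
\limsup_{t\to\infty}\,\sup_{\ba,\bb}\,
\E\bigl[\cB_t^{\bc}-\cR_t^{\bb}\bigr]\le\varepsilon^2,
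\qquad\text{respectively}\qquad
\limsup_{t\to\infty}\,\sup_{\ba,\bb}\,\E\bigl[\cK_t^{\bc}\bigr]\le\varepsilon^2 .
\]
We say \emph{$B$-calibeating} for $(0,B)$-calibeating.

\section{The Cost of One Period}\label{s:cost}

The \emph{cost} of period $t$, relative to the binning $\bu$, is
\[
X_t:=\nm{a_t-c_t}^2-\bigl[t\cR_t^{\bu}-(t-1)\cR_{t-1}^{\bu}\bigr].
\]
Thus $\cB_t^{\bc}-\cR_t^{\bu}$ is the average of $X_1,\dots,X_t$. The
definition makes sense for every $a_t\in\R^m$, as do (\ref{eq:dec}) and
(\ref{eq:min}).

\begin{lemma}\label{l:cost}
Fix the past, the forecast $c_t$, and the bin $u_t$, and regard $X_t$ as a
function of the action $a_t=a\in\R^m$. Then

\emph{\textbf{(i)}} $X_t(a)$ equals $\nm{a}^2/n_t(u_t)$ plus an affine function
of $a$;

\emph{\textbf{(ii)}}
$\nm{a-c_t}^2-\nm{a-\bar a_{t-1}(u_t)}^2\le X_t(a)\le\nm{a-c_t}^2$.
\end{lemma}

\begin{proof}
(i) Put $n=n_t(u_t)$. By (\ref{eq:dec}) with $\phi=0$, the part of
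$t\cR_t^{\bu}$ that depends on $a$ is $\nm{a}^2-n\nm{a/n+\mathrm{const}}^2$. In
$X_t$ the first of these two terms cancels the quadratic term of
$\nm{a-c_t}^2$, and the second has quadratic term $\nm{a}^2/n$.

(ii) Period $t$ adds a nonnegative term to the sum in (\ref{eq:min}), and so the
minimum does not fall. Keeping the old labels $\bar a_{t-1}$ shows that it
rises by at most $\nm{a-\bar a_{t-1}(u_t)}^2$.
\end{proof}

On successive visits to a bin the coefficient in (i) is $1,1/2,1/3,\dots$.
Hence, for finite $U$,
\begin{equation}\label{eq:harm}
\sum_{s\le t}\frac1{n_s(u_s)}\le|U|(\ln t+1).
\end{equation}

\section{Calibeating by Past Averages}\label{s:simple}

The basic calibeating result, Theorem 3 of Foster and Hart (2023), follows by
taking $\bu=\bb$.

\begin{theorem}\label{th:simple}
The deterministic procedure $c_t=\bar a_{t-1}(b_t)$, with $c_t\in C$ arbitrary
on the first visit to a bin, is $B$-calibeating. For all $t\ge1$ and all
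sequences $\ba$ and $\bb$,
\[
0\le\cB_t^{\bc}-\cR_t^{\bb}\le\gamma^2|B|\frac{\ln t+1}{t}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{l:cost}(ii) reads $0\le X_t(a)\le\nm{a-c_t}^2$, and so the quadratic
$X_t$ has its minimum, $0$, at $a=c_t$. By (i) it is therefore
$\nm{a-c_t}^2/n_t(b_t)$. At $a=a_t$ this lies between $0$ and
$\gamma^2/n_t(b_t)$. Average over the periods and use (\ref{eq:harm}).
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The proof identifies the cost exactly.
The resulting expression is equivalent to Welford's formula, as any exact
expression must be; here it is obtained without computing the linear or the
constant term of the quadratic.

\emph{(b)} If only $N_t$ bins are used by time $t$, the concavity of $\ln$
bounds the sum in (\ref{eq:harm}) by $N_t(\ln(t/N_t)+1)$. Thus $B$ may be
infinite, provided that $N_t/t\to0$.

\section{Calibeating with Calibration}\label{s:calibrated}

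\subsection{An Imitation Game}

We use the standard existence theorem for Nash equilibrium, which is
Kakutani's (1941) theorem applied to best replies (Nash 1950, Debreu 1952):
\emph{if two players choose from nonempty compact convex subsets of Euclidean
spaces, and each payoff is jointly continuous and is concave in the player's
own choice, then there is a pair of choices that are best replies to each
other.}

\begin{lemma}\label{l:game}
\emph{\textbf{(S)}} Let $D\subseteq C$ be finite and nonempty, and let
$f:C\times D\to\R$ be affine in its first argument. There are $y\in C$ and
$\eta\in\Delta(D)$, supported on the points of $D$ nearest to $y$, such that
\[
\E_{d\sim\eta}[f(a,d)]\le\E_{d\sim\eta}[f(y,d)]\quad\text{for all }a\in C.
\]

\emph{\textbf{(D)}} Let $f:C\times C\to\R$ be continuous, and affine in its
first argument. There is $c\in C$ such that $f(a,c)\le f(c,c)$ for all
$a\in C$.
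\end{lemma}

\begin{proof}
(S) Take an equilibrium of the game in which one player picks $y\in C$ to
maximize $\E_{d\sim\eta}[f(y,d)]$ and the other picks $\eta\in\Delta(D)$ to
minimize $\E_{d\sim\eta}[\nm{y-d}^2]$. The two assertions are the two
best-reply conditions.

(D) Now one player picks $y\in C$ to maximize $f(y,c)$ and the other picks
$c\in C$ to minimize $\nm{y-c}^2$. In equilibrium $c=y$.
\end{proof}

This is a familiar kind of tool. Part (D) is a case of Fan's (1972) inequality,
and amounts to the outgoing fixed point theorem of Foster and Hart (2021).
Part (S) is akin to their almost deterministic outgoing theorem and to the
multivalued Levin lemma of Chernov and Vovk (2010). For games in which one
player only wishes to match the other, see McLennan and Tourky (2010).

\subsection{A Calibrated Stochastic Procedure}

Next is Theorem 5 of Foster and Hart (2023). As they do, we use the joint
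binning $u_t=(b_t,c_t)$, with refinement score $\cR_t^{\bb,\bc}$.

\begin{theorem}\label{th:stoch}
Let $\delta>0$ and let $D$ be a finite $\delta$-grid of $C$. There is a
$\delta$-almost deterministic $\bb$-based procedure with forecasts in $D$ such
that, for all $t\ge1$ and all sequences $\ba$ and $\bb$,
\[
\E\bigl[\cB_t^{\bc}-\cR_t^{\bb,\bc}\bigr]
\le\delta^2+\gamma^2|B|\,|D|\frac{\ln t+1}{t}.
\]
The same bound holds for $\E[\cB_t^{\bc}-\cR_t^{\bb}]$ and for
$\E[\cK_t^{\bc}]$, and so the procedure is $(\delta,B)$-calibeating and
$\delta$-calibrated.
\end{theorem}

\begin{proof}
Fix $z\in C$. Given the past and $b_t$, let $X_t(a,d)$ be the cost, relative to
the joint binning, if we forecast $d\in D$ and the action is $a$. By Lemma
\ref{l:cost}, the function
\[
f_t(a,d):=X_t(a,d)-\frac{\nm{a-z}^2}{n_{t-1}(b_t,d)+1}
\]
is affine in $a$ and is at most $\nm{a-d}^2$. Take $y$ and $\eta$ from Lemma
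\ref{l:game}(S) for $f_t$, and draw $c_t$ from $\eta$. The support of $\eta$
lies within $\delta$ of $y$. Hence the procedure is $\delta$-almost
deterministic and, whatever $a_t$ is,
\[
\E_{d\sim\eta}[f_t(a_t,d)]\le\E_{d\sim\eta}[f_t(y,d)]
\le\E_{d\sim\eta}\bigl[\nm{y-d}^2\bigr]\le\delta^2 .
\]
Thus $\E[X_t]\le\delta^2+\gamma^2\,\E[1/n_t(b_t,c_t)]$. Averaging over the
periods and using (\ref{eq:harm}) with $U=B\times D$ gives the first bound. The
other two follow because $\cR_t^{\bb,\bc}$ is at most $\cR_t^{\bb}$ and at most
$\cR_t^{\bc}$, by (\ref{eq:min}).
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The case $|B|=1$ is the calibration
theorem of Foster and Vohra (1998), in the form of Theorem 4 of Foster and Hart
(2023).

\emph{(b)} The proof gives $\max_{a\in C}\nm{a-z}^2$ in place of $\gamma^2$.
For $C=[0,1]$ and $z=1/2$ this divides the logarithmic term by $4$. Foster and
Hart obtain this constant for calibeating without calibration (Proposition 9
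of their full version).

\emph{(c)} If locality is not wanted, the minimax theorem can replace Lemma
\ref{l:game}:
\[
\min_{\eta\in\Delta(D)}\max_{a\in C}\E_{d\sim\eta}[f_t(a,d)]
=\max_{a\in C}\min_{d\in D}f_t(a,d)\le\delta^2 .
\]

\emph{(d)} The one-period inequality holds after every history, and so $a_t$ and
$b_t$ may depend on our earlier forecasts.

\subsection{A Continuously Calibrated Deterministic Procedure}

For $w:C\to\R$ put
\[
S_t(w):=\sum_{s\le t}w(c_s)(a_s-c_s)\in\R^m .
\]
A \emph{continuous binning} is a finite or countable family
$\Pi=(w_i)_{i\in I}$ of continuous functions $w_i:C\to[0,1]$ that sum to $1$.
With $n_t^i:=\sum_{s\le t}w_i(c_s)$, its calibration score is
\[
\cK_t^{\Pi}:=\frac1t\sum_{i:\,n_t^i>0}\frac{\nm{S_t(w_i)}^2}{n_t^i}.
\]
A deterministic procedure is \emph{continuously calibrated} (Foster and Hart
2021) if, for each such $\Pi$, we have $\cK_t^{\Pi}\to0$ uniformly in $\ba$ and
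$\bb$. The following is Theorem 6 of Foster and Hart (2023), with a rate added.

\begin{theorem}\label{th:cont}
There is a deterministic $\bb$-based procedure that is continuously calibrated
and $B$-calibeating. For all $t\ge1$ and all sequences $\ba$ and $\bb$ it
satisfies
\[
\cB_t^{\bc}-\cR_t^{\bb}\le\gamma^2(|B|+2)\frac{\ln t+1}{t}.
\]
\end{theorem}

\begin{proof}
Rescale so that $\gamma=1$ (the case $\gamma=0$ is trivial). Let
$p_t:=\bar a_{t-1}(b_t)$ be the forecast of Theorem \ref{th:simple}, and let
$g_1,g_2,\dots$ be a dense sequence, in the supremum norm, of continuous
functions from $C$ to $[0,1]$. Put
\[
W_t:=\exp\Bigl(\frac t2\bigl(\cB_t^{\bc}-\cB_t^{\bp}\bigr)\Bigr)
\qquad\text{and}\qquad
\Phi_t:=W_t+\sum_{k\ge1}2^{-k}\nm{S_t(g_k)}^2 .
\]
Then $\Phi_0=1$, and we will keep $\Phi_t\le1+t$.

The function $\psi(x):=\exp(-\nm{a_t-x}^2/2)$ is concave on $C$, because its
Hessian is $\psi(x)[(a_t-x)(a_t-x)^{\top}-\mathrm{Id}]$ and $\nm{a_t-x}\le1$.
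It thus lies below its tangent at $c_t$, which gives
\[
W_t/W_{t-1}=\psi(p_t)/\psi(c_t)\le1+(p_t-c_t)\cdot(a_t-c_t).
\]
Expanding the squares $\nm{S_{t-1}(g_k)+g_k(c_t)(a_t-c_t)}^2$ as well, we get
\[
\Phi_t-\Phi_{t-1}\le1+v_t(c_t)\cdot(a_t-c_t),
\]
where
\[
v_t(c):=W_{t-1}(p_t-c)+2\sum_{k\ge1}2^{-k}g_k(c)S_{t-1}(g_k).
\]
The function $v_t$ is known before we forecast, and it is continuous, since
$\nm{S_{t-1}(g_k)}\le t$ makes the series converge uniformly. Choose $c_t$ by
Lemma \ref{l:game}(D) for $f(a,c)=v_t(c)\cdot(a-c)$. Then
$v_t(c_t)\cdot(a_t-c_t)\le0$ for every $a_t$, and so $\Phi_t\le1+t$.

\emph{Calibeating.} From $W_t\le1+t$ we get
$t(\cB_t^{\bc}-\cB_t^{\bp})\le2\ln(1+t)\le2(\ln t+1)$. Add the bound of Theorem
\ref{th:simple} for $\bp$.

\emph{Continuous calibration.} From $\nm{S_t(g_k)}^2\le2^k(1+t)$ we get, for
every continuous $w:C\to[0,1]$ and every $k$,
\[
\frac{\nm{S_t(w)}}{t}\le\nm{w-g_k}_\infty+\frac{\sqrt{2^k(1+t)}}{t}.
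\]
By density, $S_t(w)/t\to0$ uniformly in $\ba$ and $\bb$. Now let
$\Pi=(w_i)_{i\in I}$ be a continuous binning. Since $\nm{S_t(w_i)}\le n_t^i$,
every finite $J\subseteq I$ gives
\begin{equation}\label{eq:tail}
\cK_t^{\Pi}\le\sum_{i\in J}\frac{\nm{S_t(w_i)}}{t}
+\max_{c\in C}\Bigl(1-\sum_{i\in J}w_i(c)\Bigr).
\end{equation}
By Dini's theorem, $J$ can be chosen to make the last term as small as we wish.
For that $J$ the first term tends to $0$ uniformly.
\end{proof}

\noindent\textbf{Remark.} The order $\log t/t$ cannot be improved in general,
even without calibration; see Proposition 8 in the full version of Foster and
Hart (2023). Their more detailed statement on continuous calibration is
derived in Appendix \ref{a:detail}.

\section{Calibeating Several Forecasters}\label{s:multi}

Suppose that $N$ forecasts $b_t^j\in B^j$, $j=1,\dots,N$, are announced before
ours, where each $B^j$ is finite. Theorem 7 of Foster and Hart (2023) follows
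by their product argument.

\begin{theorem}
Run the procedures of Theorems \ref{th:simple}, \ref{th:stoch}, and
\ref{th:cont} with $b_t=(b_t^1,\dots,b_t^N)$ and $B=\prod_jB^j$. They keep their
calibration and determinism properties, and their upper bounds hold with
$\cR_t^{\bb^j}$ in place of $\cR_t^{\bb}$, for all $j$ simultaneously.
\end{theorem}

\begin{proof}
The bins of $\bb$ split those of $\bb^j$, and so
$\cR_t^{\bb}\le\cR_t^{\bb^j}$ by (\ref{eq:min}).
\end{proof}

\noindent\textbf{Remark.} In Theorem \ref{th:cont} the product can be avoided.
Let $\bp^j$ be the forecasts of Theorem \ref{th:simple} for $\bb^j$, and let
$W_t^j$ be the corresponding exponential. Use $\sum_jW_t^j$ in $\Phi_t$ and
$\sum_jW_{t-1}^j(p_t^j-c)$ in $v_t$. The same proof gives $\Phi_t\le N+t$, and
hence continuous calibration together with
\[
\cB_t^{\bc}-\cR_t^{\bb^j}\le\gamma^2\,\frac{|B^j|(\ln t+1)+2\ln(N+t)}{t}
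\quad\text{for all }j.
\]
Chen et al.\ (2026) obtain this order for multi-calibeating, without continuous
calibration.

\appendix
\section{Appendix}

The proofs above do not depend on the two complements given here. We write
$e_1,\dots,e_m$ for the unit vectors of $\R^m$.

\subsection{Joint Continuous Binnings}\label{a:detail}

For $b\in B$, let $S_t^b(w)$ and $n_t^{b,i}$ be the sums $S_t(w)$ and $n_t^i$
restricted to the periods with $b_s=b$. Put
$\cK_t^{\bb,\Pi}:=(1/t)\sum\nm{S_t^b(w_i)}^2/n_t^{b,i}$, summing over the pairs
$(b,i)$ of positive weight. The corrected Theorem 12 of Foster and Hart (2026a)
adds two assertions to their Theorem 6. All limits below are uniform in $\ba$
and $\bb$.

\emph{First, for each continuous binning $\Pi$ some deterministic procedure has
$\cK_t^{\bb,\Pi}\to0$.} In the proof of Theorem \ref{th:cont}, take the $g_k$
dense among the continuous functions from $B\times C$ to $[0,1]$, and evaluate
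them at $(b_s,c_s)$. The functions $\mathbf{1}_b\,w_i$ form a continuous
binning of the compact set $B\times C$, and so the proof applies as it stands.
One procedure thus serves for all $\Pi$.

\emph{Second, there is a continuous binning $\Pi^*$ such that
$\cK_t^{\bb,\Pi^*}\to0$ implies both continuous calibration and calibeating.}
With the original $g_k$, let $\Pi^*$ consist of the functions $2^{-k}g_k$ and
$2^{-k}(1-g_k)$ for $k\ge1$. Bin weights are at most $t$, and so
$\nm{S_t^b(g_k)/t}^2\le4^k\cK_t^{\bb,\Pi^*}\to0$. By density and linearity,
$S_t^b(w)/t\to0$ for every continuous $w:C\to\R$. Summing over $b$ and using
(\ref{eq:tail}) gives continuous calibration. For calibeating, sum the
inequality $\nm{a_s-c_s}^2-\nm{a_s-x}^2\le2(x-c_s)\cdot(a_s-c_s)$, with
$x=\bar a_t(b_s)$, over $s\le t$. Writing $\pi_l(c):=e_l\cdot c$, we get
\[
\cB_t^{\bc}-\cR_t^{\bb}\le\frac2t\sum_{b\in B}
\Bigl(\bar a_t(b)\cdot S_t^b(1)-\sum_{l=1}^m e_l\cdot S_t^b(\pi_l)\Bigr)\to0 .
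\]

\subsection{Why a Fixed Point Theorem Appears}

Theorem \ref{th:cont} itself implies Brouwer's theorem, and so its proof must
use, or reprove, a result of that strength. The argument is known (cf.\ Kakade
and Foster 2004, Foster and Hart 2018). Let $A=C$, let $h:C\to C$ be
continuous, and play $a_t=h(c_t)$ against a deterministic continuously
calibrated procedure. The binnings $(w,1-w)$ and linearity give $S_t(w)/t\to0$
for every continuous $w:C\to\R$. With $w_l(c):=e_l\cdot(h(c)-c)$,
\[
\frac1t\sum_{s\le t}\nm{h(c_s)-c_s}^2=\frac1t\sum_{l=1}^m e_l\cdot S_t(w_l)\to0 .
\]
The minimum of $\nm{h(c)-c}$ over the compact set $C$ is therefore $0$.

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}
\setlength{\itemsep}{0pt}}

\item Brier, G. W. (1950), ``Verification of Forecasts Expressed in Terms of
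Probability,'' \emph{Monthly Weather Review} 78, 1--3.

\item Cesa-Bianchi, N. and G. Lugosi (2006), \emph{Prediction, Learning, and
Games}, Cambridge University Press.

\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made
Simple,'' \texttt{arXiv:2603.22167}.

\item Chernov, A. and V. Vovk (2010), ``Prediction with Advice of Unknown
Number of Experts,'' \texttt{arXiv:1006.0475}.

\item Debreu, G. (1952), ``A Social Equilibrium Existence Theorem,''
\emph{Proceedings of the National Academy of Sciences} 38, 886--893.

\item Fan, K. (1972), ``A Minimax Inequality and Applications,'' in
\emph{Inequalities III}, O. Shisha (editor), Academic Press, 103--113.

\item Fichtl, M., C. Guzm\'{a}n, and N. A. Mehta (2026), ``Calibeating for
General Proper Losses: A Bregman Divergence Approach,''
\texttt{arXiv:2605.17269}.

\item Foster, D. P. and S. Hart (2018), ``Smooth Calibration, Leaky Forecasts,
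Finite Recall, and Nash Dynamics,'' \emph{Games and Economic Behavior} 109,
271--293.

\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,''
\emph{Journal of Political Economy} 129, 3447--3490.

\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating Forecasters
at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474. Full
version: \texttt{arXiv:2209.04892}.

\item Foster, D. P. and S. Hart (2026a), ``Errata: `Calibeating': Beating
Forecasters at Their Own Game,'' incorporated in \texttt{arXiv:2209.04892}.

\item Foster, D. P. and S. Hart (2026b), ``Proper Calibeating,''
\texttt{arXiv:2605.26703}.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.

\item Hart, S. (2021), ``Calibrated Forecasts: The Minimax Proof,'' Center for
Rationality DP-744, The Hebrew University of Jerusalem;
\texttt{arXiv:2209.05863}.

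\item Hu, L., K. Tian, and C. Yang (2026), ``Optimal Recalibration of an Online
Predictor,'' \texttt{arXiv:2607.19689}.

\item Kakade, S. M. and D. P. Foster (2004), ``Deterministic Calibration and
Nash Equilibrium,'' in \emph{17th Annual Conference on Learning Theory (COLT
'04)}.

\item Kakutani, S. (1941), ``A Generalization of Brouwer's Fixed Point
Theorem,'' \emph{Duke Mathematical Journal} 8, 457--459.

\item Levin, L. A. (1976), ``Uniform Tests of Randomness,'' \emph{Soviet
Mathematics Doklady} 17, 337--340.

\item McLennan, A. and R. Tourky (2010), ``Imitation Games and Computation,''
\emph{Games and Economic Behavior} 70, 4--11.

\item Murphy, A. H. (1972), ``Scalar and Vector Partitions of the Probability
Score. Part I: Two-State Situation,'' \emph{Journal of Applied Meteorology} 11,
273--282.

\item Nash, J. F. (1950), ``Equilibrium Points in $n$-Person Games,''
\emph{Proceedings of the National Academy of Sciences} 36, 48--49.

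\item Sanders, F. (1963), ``On Subjective Probability Forecasting,''
\emph{Journal of Applied Meteorology} 2, 191--201.

\item Vovk, V. (2007), ``Defensive Forecasting for Optimal Prediction with
Expert Advice,'' \texttt{arXiv:0708.1503}.

\item Vovk, V. and G. Shafer (2005), ``Good Randomized Sequential Probability
Forecasting Is Always Possible,'' \emph{Journal of the Royal Statistical
Society B} 67, 747--763.

\item Vovk, V., A. Takemura, and G. Shafer (2005), ``Defensive Forecasting,''
in \emph{10th International Workshop on Artificial Intelligence and Statistics
(AISTATS '05)}.

\item Welford, B. P. (1962), ``Note on a Method for Calculating Corrected Sums
of Squares and Products,'' \emph{Technometrics} 4, 419--420.

\end{list}

\end{document}
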